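# Action Dependency Graphs for Coordinated Reinforcement Learning: An Exact Optimality Condition and the Price of Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent reinforcement learning (MARL), letting agents condition on one another's actions can remove suboptimal equilibria, but every observed action multiplies the size of a policy table. Ding, Tang and Jing gave a sufficient condition, relating the action dependency graph (ADG) to the coordination graph (CG), under which every locally optimal policy is globally optimal. We replace it with a necessary and sufficient condition. The smallest ADG in-degree that guarantees optimality is then exactly the treewidth of the CG, whereas the earlier condition requires the pathwidth.

We next determine what is lost when each of $n$ agents may observe only $k$ actions. For every weighted CG, the best achievable worst-case loss is the weight that must be deleted to reach treewidth $k$, up to a constant factor in $k+1$ and a logarithmic factor in the loss. On standard topologies the bounds match up to constants: the loss is $\Theta(n/k)$ on square grids, and it stays $\Theta(n)$ on expanders until $k$ is linear in $n$. Finally, we prove that action-dependent policy iteration terminates for every ADG, which answers a question of Ding, Tang and Jing.

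## 1 Introduction

A team of agents with independent policies can settle at a Nash equilibrium that is far from optimal. Auto-regressive policies, in which each agent sees the actions of all its predecessors, avoid this problem [3, 4]. Their tables, however, grow exponentially with the number of agents.

Ding, Tang and Jing [1] showed that fewer dependencies suffice when the value function decomposes over a coordination graph $G_c$ [5]. Let $N_d(i)$ be the set of agents whose actions agent $i$ observes, and let $N_c(i^{[+]})$ be the set of earlier agents adjacent in $G_c$ to $i^{[+]}=\{i,\dots,n\}$. Their main theorem [1, Theorem 4.3] states that locally optimal policies are globally optimal whenever

$$N_d(i)=N_c(i^{[+]})\qquad\text{for all } i. \tag{1}$$

This raises two questions. Which dependencies are actually needed? If the agents cannot afford them all, how much must they lose? Both questions call for lower bounds that hold against every ADG.

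Our contributions are as follows.

(i) We characterize the pairs of graphs for which local optimality implies global optimality (Theorem 4.2). The optimal in-degree is the treewidth of the CG (Corollary 4.4).

(ii) We bound the optimal loss under an in-degree budget from both sides, for every weighted CG (Theorem 4.5). The bounds give the exact order on grids of every dimension and on expanders. They also identify the bounded-degree classes on which the loss decays at a given polynomial rate (Corollary 4.6).

(iii) We prove that the policy iteration algorithm of [1] reaches a locally optimal policy for every ADG and every Markov game (Theorem 5.1). Convergence without (1) was left open in [1, Remark 5.3].

## 2 Related Work

**Independent policy.** Agent-by-agent policy iteration reaches a Nash equilibrium policy [3]. Global optimality is known when the value function is a sum of single-agent terms [6], which corresponds to an empty CG.

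**Coordination graph.** Variable elimination maximizes a function with a given CG in time exponential in the treewidth [5, 7]. The dependency sets in our condition are the ones it produces, and the sufficiency half of Theorem 4.2 combines this classical idea with the backward induction of [1]. Bounded max-sum [8] deletes CG edges and bounds the error by their weight. It optimizes the pruned function, whereas our bounds concern all local optima of the unpruned one.

**Action-dependent policy.** The closest work is [1] and its conference version [2]. We compare with the statements in [1], since only the abstract of [2] was available to us. The comparison is unchanged if the equality in (1) is relaxed to $\supseteq$. Chen and Zhang [4] prove convergence of policy gradient to Nash policies on general ADGs, under additional assumptions. Chen et al. [9] obtain near-optimality for fully correlated subteams under a decomposability condition. Theorem 4.5(i) is in the same spirit, but allows arbitrarily large groups of small treewidth. Other recent work studies expressiveness [10] and linear quadratic control [11].

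**Related techniques.** Lauritzen and Nilsson [12] give a graphical sufficient condition for single-policy updating to solve an influence diagram. Rahn and Schäfer [13] use sequential moves to improve equilibria of coordination games on trees. Our proofs borrow Selten's trembles [14], the summation of deviation inequalities from price-of-anarchy arguments [15], the repeated removal of sparse cuts [16], and the separator recursion for treewidth [17].

## 3 Preliminary

We consider a finite cooperative Markov game $\langle\mathcal N,\mathcal S,\mathcal A,P,r,\gamma\rangle$ with agents $\mathcal N=\{1,\dots,n\}$, joint actions $\mathcal A=\prod_i\mathcal A_i$ and discount $\gamma\in[0,1)$. All agents observe the state. We write $V^\pi$ and $Q^\pi$ for the value functions of a policy $\pi$, and $V^*$ for the optimal value. Since the Bellman optimality operator is a $\gamma$-contraction,

$$\|V^*-V^\pi\|_\infty\le\frac1{1-\gamma}\max_s\Big(\max_aQ^\pi(s,a)-V^\pi(s)\Big). \tag{2}$$

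### 3.1 Coordination Graph

**Definition 3.1 (Coordination Graph).** An undirected graph $G_c=(\mathcal N,\mathcal E_c)$ is a CG of $q:\mathcal A\to\mathbb R$ if

$$q(a)=\sum_{i\in\mathcal N}q_i(a_i)+\sum_{ij\in\mathcal E_c}q_{ij}(a_i,a_j).$$

Given weights $w:\mathcal E_c\to[0,\infty)$, we call $q$ *$w$-bounded* if the terms can be chosen so that

$$|q_{ij}(x,y)-q_{ij}(x',y)-q_{ij}(x,y')+q_{ij}(x',y')|\le w_{ij}$$

for all edges and actions. A function $Q(s,a)$ has either property if $Q(s,\cdot)$ has it for every $s$.

Thus $w_{ij}$ bounds how much agent $j$ can change the preferences of agent $i$. We write $w(F)$ for the total weight of an edge set $F$. For a set $U$ of agents, $N_c(U)$ is the set of agents outside $U$ that have a neighbor in $U$.

### 3.2 Action Dependency Graph

**Definition 3.2 (Action Dependency Graph [1]).** An ADG is a directed acyclic graph $G_d$ on $\mathcal N$. With $N_d(i)$ denoting the parents of $i$, its policies are those of the form $\pi(a|s)=\prod_i\pi_i(a_i|s,a_{N_d(i)})$.

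Agents are indexed in a topological order of $G_d$. The *in-degree* of $G_d$ is $\max_i|N_d(i)|$, and $N_d[i]=N_d(i)\cup\{i\}$.

Fix a state. For $U\subseteq\mathcal N$ and $x\in\mathcal A_U=\prod_{j\in U}\mathcal A_j$, let $\pi[x]$ be the random joint action obtained by *clamping* the agents of $U$ to $x$ and letting all others follow $\pi$ in order. In particular, $\pi[\emptyset]$ is the ordinary outcome of $\pi$. For $x\in\mathcal A_{N_d(i)}$ and $y\in\mathcal A_i$, the outcome $\pi[x,y]$ also clamps agent $i$ to $y$.

## 4 ADG with Optimality Guarantee

We use the solution concept of [1, Definition 4.1], restated in this notation.

**Definition 4.1.** A policy $\pi$ is *$G_d$-locally optimal* if, for all $s$, $i$ and $x\in\mathcal A_{N_d(i)}$,

$$\mathbb E\,Q^\pi(s,\pi[x])=\max_{y\in\mathcal A_i}\mathbb E\,Q^\pi(s,\pi[x,y]). \tag{3}$$

In a one-state game with reward $q$, the function $Q^\pi$ differs from $q$ by a constant. In that case we say that $\pi$ is *locally optimal for $q$*, and we put

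$$\operatorname{gap}(q,\pi)=\max_aq(a)-\mathbb E\,q(\pi[\emptyset])=(1-\gamma)(V^*-V^\pi).$$

### 4.1 Coordination Polymatrix Game

Consider four agents with actions $\{0,1\}$ on the ring $1-2-3-4-1$. Let the ADG have the edges $1\to2$, $2\to3$, $3\to4$ and $1\to4$, so that every CG edge carries a dependency. Take the reward

$$q(a)=a_1a_4+a_3a_4-a_4.$$

Suppose agents 1, 2 and 3 always play $0$, and agent 4 plays its best response $a_1a_3$. The resulting reward is $a_1a_3$. This policy is locally optimal and earns $0$, while the optimum is $1$.

The response of agent 4 has coupled agents 1 and 3, and neither observes the other. We show next that couplings through later agents, together with unobserved direct couplings, are the only obstruction.

### 4.2 Optimality Guarantee

Let $C_i$ be the connected component containing $i$ in the subgraph of $G_c$ induced by $i^{[+]}$.

**Theorem 4.2 (Exact optimality condition, proof in Appendix B).** *Fix $G_c$, $G_d$ and action sets with at least two elements each. The following are equivalent.*

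*(a) In every Markov game, every $G_d$-locally optimal policy $\pi$ for which $G_c$ is a CG of $Q^\pi$ satisfies $V^\pi=V^*$.*

*(b) The same holds for one-state games and deterministic policies.*

*(c) For every agent $i$,*

$$N_d(i)\supseteq N_c(C_i). \tag{4}$$

**Remark 4.3.** Since $N_c(C_i)\subseteq N_c(i^{[+]})$, Theorem 4.2 contains [1, Theorem 4.3]. Statement (a) does not mention the index order, so (4) holds for one topological order if and only if it holds for all. It can therefore be tested with $n$ graph searches.

The proof that (c) implies (a) treats each state separately, and it allows value terms on arbitrary cliques of $G_c$. It thus also covers state-dependent graphs and higher-order interactions.

### 4.3 Finding Sparse ADGs

For a given order, the unique smallest ADG satisfying (4) has $N_d(i)=N_c(C_i)$. Minimizing over orders gives two known formulas, for treewidth [18] and for pathwidth [19]:

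$$\min_{\text{orders}}\max_i|N_c(C_i)|=\operatorname{tw}(G_c),\qquad \min_{\text{orders}}\max_i|N_c(i^{[+]})|=\operatorname{pw}(G_c).$$

**Corollary 4.4.** *The smallest in-degree of an ADG with property (a) is $\operatorname{tw}(G_c)$. The smallest in-degree permitted by (1) is $\operatorname{pw}(G_c)$.*

On a complete binary tree, for example, one observed action per agent suffices, while (1) forces some agent to observe $\Omega(\log n)$ actions.

### 4.4 The Price of Sparsity

Many networks have a treewidth too large for Corollary 4.4 to be practical. To measure what smaller ADGs can achieve, define

$$\Lambda(G_d,w)=\sup\operatorname{gap}(q,\pi).$$

The supremum is over all finite action sets, all $w$-bounded $q$, and all policies $\pi$ that are locally optimal for $q$. Applying (2) shows that, in any Markov game, a $G_d$-locally optimal policy with $w$-bounded $Q^\pi$ satisfies

$$\|V^*-V^\pi\|_\infty\le\frac{\Lambda(G_d,w)}{1-\gamma}. \tag{5}$$

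One-state games show that (5) cannot be improved. The best guarantee available with $k$ observed actions per agent is therefore given by

$$\Lambda_k=\min\{\Lambda(G_d,w): G_d\text{ has in-degree at most }k\},$$

where the order of the agents is free.

We compare $\Lambda_k$ with two quantities that depend only on the weighted CG.

- $\operatorname{del}_k$ is the least weight of an edge set whose deletion leaves treewidth at most $k$.
- $\operatorname{sep}_m(W)$ is the least weight of an edge set whose deletion from $G_c[W]$, together with at most $m$ vertices, leaves only components of size at most $\frac23|W|$.

**Theorem 4.5 (Loss under an in-degree budget, proof in Appendix D).** *Let $n\ge2$ and $k\ge0$. The following hold for every weighted CG.*

*(i) Suppose the agents are partitioned into groups that each induce a graph of treewidth at most $k$. If $F$ is the set of edges between groups, then $\Lambda_k\le w(F)$.*

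*(ii) For any disjoint nonempty sets of agents $W_1,\dots,W_p$,*

$$\Lambda_k\ge\frac16\sum_{j=1}^p\operatorname{sep}_{k+2}(W_j).$$

*For every ADG of in-degree at most $k$, a gap this large occurs with a deterministic policy and at most two actions per agent.*

*(iii) With absolute implied constants,*

$$\operatorname{del}_{8k+15}\le O(\log n)\,\Lambda_k\qquad\text{and}\qquad\Lambda_{3k+2}\le O(\log n)\operatorname{del}_k.$$

Parts (i) and (ii) involve no logarithm, and they often match.

**Corollary 4.6 (Rates, proof in Appendix E).** *Let $k\ge1$. In (b)–(d), all weights equal $1$.*

*(a) On planar CGs, and on any class excluding a fixed minor, $\Lambda_k=O(w(\mathcal E_c)/k)$ for all weights.*

*(b) Fix $D\ge2$. On the $D$-dimensional grid with $n=m^D$ agents, if $9D(k+2)\le m^{D-1}$, then*

$$\Lambda_k=\Theta\big(n\,k^{-1/(D-1)}\big).$$

*In particular, the rate in (a) is optimal.*

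*(c) Suppose $G_c$ has maximum degree $\Delta$, and at least $h|U|$ edges leave every set $U$ with $|U|\le n/2$. Then $hn/36\le\Lambda_k\le\Lambda_0\le\Delta n/2$ whenever $k+2\le hn/(6\Delta)$.*

*(d) Let $0<\alpha<1$, and consider a class of bounded-degree graphs closed under induced subgraphs. The bound $\Lambda_k=O(n\,k^{1-1/\alpha})$ holds uniformly over the class and over $k$ if and only if every $n$-vertex member has $O(n^\alpha)$ vertices whose removal leaves components of size at most $2n/3$.*

**Remark 4.7.** By (c), a sparse CG need not admit a useful sparse ADG. On bounded-degree expanders, observing $o(n)$ actions improves the worst case of independent policies by at most a constant factor. By (a), on a planar network of any size, $O(1/\varepsilon)$ observed actions reduce the gap to $\varepsilon\,w(\mathcal E_c)$.

## 5 Action-Dependent Policy Iteration

The ADGs behind Theorem 4.5 usually violate (1), so the convergence theorem of [1] does not apply to them. We show that convergence requires no graph condition. The algorithm below is that of [1], with the tie-breaking rule suggested there. When maximizers are unique, as in [1, Assumption 5.1], this rule has no effect.

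**Algorithm 1 (Action-dependent multi-agent policy iteration [1]).** Start from any deterministic policy $\pi$ with ADG $G_d$. Repeat the following round until it changes nothing.

1. *Evaluation.* Set $Q\leftarrow Q^\pi$.
2. *Improvement.* For $i=1,\dots,n$, and for all $s$ and $x\in\mathcal A_{N_d(i)}$: if $\pi_i(s,x)$ does not maximize $y\mapsto Q(s,\pi[x,y])$, replace it by a maximizer.

**Theorem 5.1 (Convergence for every ADG, proof in Appendix C).** *For every Markov game and every ADG, Algorithm 1 stops after finitely many rounds at a $G_d$-locally optimal policy. In particular, a deterministic $G_d$-locally optimal policy always exists.*

**Remark 5.2.** Suppose $G_c$ is a CG of the final $Q^\pi$. This holds, for example, when rewards and transitions are sums of edge terms [1, Appendix D]. The output is then globally optimal under (4), and it satisfies (5) whenever $Q^\pi$ is $w$-bounded.

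If (4) fails, Theorem 4.2 supplies a game and a suboptimal policy that the algorithm never leaves. So (4) is also the exact condition for the algorithm to reach an optimum from every initialization.

## 6 Conclusion

We characterized the ADGs for which local optimality implies global optimality, bounded the loss of sparser ADGs from both sides, and proved that policy iteration terminates on all of them. The results concern exact values and full state observation. We do not know whether the logarithms in Theorem 4.5(iii) are necessary, and Theorem 5.1 gives no polynomial bound on the number of rounds.

## A Notations in Appendix

Unless a state is displayed, we work with a single function $q:\mathcal A\to\mathbb R$.

- An *entry* is a pair $(i,x)$ with $x\in\mathcal A_{N_d(i)}$.
- An *improving switch* of a deterministic policy changes one value $\pi_i(x)=y$ to some $y'$ with $q(\pi[x,y'])>q(\pi[x,y])$. A deterministic policy is locally optimal exactly when it has no improving switch.
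- Each action set has a distinguished element $0$. An agent is *active* if its action is not $0$. When $q$ depends only on which agents are active, we write it as a set function.
- For a subgraph $H$ of $G_c$, the weights $w|_H$ equal $w$ on the edges of $H$ and vanish elsewhere.

## B Proof of Optimality

We begin with two lemmas. The first shows that clamping is a limit of conditioning, which yields a potential function. The second uses that potential to construct suboptimal local optima.

**Lemma B.1.** *For every $q$ and every ADG, there is a real function $\Phi$ on deterministic policies that strictly increases under every improving switch.*

*Proof.* For $0<\varepsilon<1$, put $\varepsilon_j=\varepsilon^{2^{n-j}}$. Perturb a deterministic policy $\pi$ as follows. Independently of the others, agent $j$ plays uniformly at random with probability $\varepsilon_j$, and follows $\pi_j$ otherwise. Let $\Phi_\varepsilon(\pi)$ be the expectation of $q$ under this perturbation.

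As $\varepsilon\to0$, a joint action $a$ has probability $\Theta(\varepsilon^{\delta(a)})$, where

$$\delta(a)=\sum_{j:\ a_j\ne\pi_j(a_{N_d(j)})}2^{n-j}.$$

For any $U$ and $z\in\mathcal A_U$, we claim that $\pi[z]$ is the unique minimizer of $\delta$ subject to $a_U=z$. Let $a\neq\pi[z]$ satisfy the constraint, and let $j$ be the first coordinate at which the two differ. Then $j\notin U$. Agents before $j$ contribute equally to both values of $\delta$. Agent $j$ contributes $2^{n-j}$ to $\delta(a)$ and nothing to $\delta(\pi[z])$. All later agents together contribute less than $2^{n-j}$. This proves the claim.

Consequently, for every entry $(i,x)$ and action $y$,

$$e_\varepsilon(x,y):=\mathbb E\big[q(a)\mid a_{N_d(i)}=x,\ a_i=y\big]\longrightarrow q(\pi[x,y]). \tag{6}$$

The probability of $a_{N_d(i)}=x$ is positive. It does not depend on $\pi_i$, because the parents of $i$ precede $i$. The quantity $e_\varepsilon(x,y)$ does not depend on $\pi_i$ either, because the probability factor of agent $i$ is constant on the conditioning event and cancels. Changing $\pi_i(x)$ from $y$ to $y'$ therefore changes $\Phi_\varepsilon$ by

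$$(1-\varepsilon_i)\,\Pr(a_{N_d(i)}=x)\,\big(e_\varepsilon(x,y')-e_\varepsilon(x,y)\big).$$

For an improving switch, (6) makes this positive for all sufficiently small $\varepsilon$. There are finitely many policies and switches, so one $\varepsilon$ serves for all of them. ∎

**Lemma B.2.** *Let $L$ and $R$ be disjoint sets of agents, with every agent of $L$ preceding every agent of $R$. Let $\mathcal X$ be a nonempty family of subsets of $L$ that is closed under taking subsets and contains $N_d[j]\cap L$ for every $j\in L$. Suppose $q$ depends only on which agents of $L\cup R$ are active, and*

$$q(X)=0\ge q(X\cup Y)\qquad\text{for all }X\in\mathcal X,\ Y\subseteq R.$$

*Then some deterministic locally optimal policy has $q(\pi[\emptyset])=0$.*

*Proof.* Call an entry $(i,x)$ *protected* in either of two cases:

- $i\in L$;
- $i\in R$, no agent of $R$ is active in $x$, and the agents of $L$ that are active in $x$ form a member of $\mathcal X$.

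Suppose $\pi$ plays $0$ at all protected entries. Fix a protected entry $(i,x)$ and an action $y$, and let $a=\pi[x,y]$. Unclamped agents of $L$ are inactive in $a$. Hence the set $X$ of active agents of $L$ belongs to $\mathcal X$, and $q(a)\le0$.

If $y=0$, then no clamped agent of $R$ is active. (When $i\in L$, no agent of $R$ is clamped at all.) By induction along the order, every unclamped agent of $R$ meets a protected entry and plays $0$. Thus $q(a)=q(X)=0$.

So $0$ is a maximizer at every protected entry, and no improving switch changes such an entry. Start from the policy that always plays $0$, and apply improving switches while any exist. By Lemma B.1 the process ends, at a locally optimal policy whose protected entries are still $0$. No agent of $L\cup R$ is active in its outcome. ∎

**Proof of Theorem 4.2.** The implication (a) ⇒ (b) is immediate.

**(c) ⇒ (a).** Fix a state $s$ and let $q=Q^\pi(s,\cdot)$. Define

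$$M_i(a_1,\dots,a_i)=\max_{a_{i+1},\dots,a_n}q(a),\qquad\rho_i=M_{i-1}-M_i\ge0.$$

Then

$$q(a)=\max q-\sum_{i=1}^n\rho_i(a_1,\dots,a_i). \tag{7}$$

Fix $i$ and write $q=q'+q''$, where $q'$ collects the terms that involve an agent of $C_i$. The function $q'$ depends only on the actions of $C_i\cup N_c(C_i)$, and $q''$ does not depend on those of $C_i$. All agents of $N_c(C_i)$ precede $i$, so the two parts can be maximized separately over $a_{i+1},\dots,a_n$. This gives

$$M_i=f(a_{N_c(C_i)},a_i)+g(a_1,\dots,a_{i-1})$$

for some functions $f$ and $g$. Therefore

$$\rho_i=\max_yf(a_{N_c(C_i)},y)-f(a_{N_c(C_i)},a_i).$$

By (4), we may write $\rho_i=\rho_i(x,y)$ with $x=a_{N_d(i)}$ and $y=a_i$. Moreover, $\min_y\rho_i(x,y)=0$ for each $x$.

We prove by downward induction on $i$ that, for every $x$, the distribution $\pi_i(\cdot|s,x)$ is supported on the zeros of $\rho_i(x,\cdot)$. Suppose this holds for all $j>i$, which is vacuous when $i=n$.

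In $\pi[x,y]$ the agents $j>i$ are unclamped, so $\rho_j=0$ almost surely. The law of $(a_1,\dots,a_{i-1})$ does not depend on $y$. By (7),

$$\mathbb E\,q(\pi[x,y])=c(x)-\rho_i(x,y)$$

for some $c(x)$. The value $\mathbb E\,q(\pi[x])$ is the average of this expression over $y\sim\pi_i(\cdot|s,x)$. Condition (3) therefore forces $\rho_i(x,y)=0$ on the support, which completes the induction.

Now (7) gives $V^\pi(s)=\max_aQ^\pi(s,a)$. This holds for every $s$, so $V^\pi=V^*$ by (2).

**(b) ⇒ (c).** Suppose $u\in N_c(C_i)\setminus N_d(i)$. Then $u<i$, and $G_c$ contains a path from $u$ to $i$ whose interior vertices are all greater than $i$. Let $R$ be this possibly empty interior, and put

$$L=\{u,i\},\qquad\mathcal X=\{\emptyset,\{u\},\{i\}\}.$$

Since $u\notin N_d(i)$, the family $\mathcal X$ contains $N_d[j]\cap L$ for both $j\in L$.

Let $q$ be the number of path edges with both ends active, minus the number of active agents of $R$. Then $G_c$ is a CG of $q$, and $q$ vanishes on $\mathcal X$.

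If one end of the path is inactive, map each edge with two active ends to its endpoint nearer to that inactive end. This is an injection into the active agents of $R$, so $q\le0$. Lemma B.2 now gives a deterministic locally optimal policy with reward $0$. Activating the whole path gives reward $1$, so (b) fails. ∎

**Remark B.3.** The failure does not depend on ties. Subtract a small $\eta>0$ from $q$ for each active agent of $L\cup R$. In the proof of Lemma B.2, action $0$ then wins by at least $\eta$ at every protected entry. A suboptimal local optimum therefore persists under all sufficiently small perturbations of this reward.

## C Proof of Convergence

**Proof of Theorem 5.1.** The outcome $\pi[x,y]$ does not use $\pi_i$, so the entries of agent $i$ may be updated one at a time. Each change is then an improving switch for $Q(s,\cdot)$ at some state $s$.

Such a switch cannot decrease $Q(s,\pi[\emptyset])$. If the changed entry $(i,x)$ is not reached in $\pi[\emptyset]$, the outcome is unchanged. If it is reached, the outcome moves from $\pi[x,y]$ to the better outcome $\pi[x,y']$.

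Suppose a round turns $\pi$ into $\pi'$. The preceding paragraph shows that $T_{\pi'}V^\pi\ge V^\pi$, where $T_{\pi'}$ is the Bellman operator of $\pi'$. Iterating this monotone contraction gives $V^{\pi'}\ge V^\pi$. There are finitely many deterministic policies, so $V^\pi$ is constant from some round on. The same is then true of $Q$.

For this final $Q$, let $\Phi_s$ be the potential that Lemma B.1 provides for $Q(s,\cdot)$. Every later change strictly increases $\sum_s\Phi_s$, so only finitely many changes occur. A round without a change certifies (3). ∎

## D Proof of the Loss Bounds

We use three lemmas. The first constructs good ADGs, and the other two give lower bounds for arbitrary ADGs.

Consider a rooted forest whose nodes $t$ carry bags $B_t\subseteq\mathcal N$. Assume that, for each agent $i$, the nodes whose bags contain $i$ form a nonempty connected subtree. Let $\tau(i)$ be the top node of that subtree. Order the agents by nondecreasing depth of $\tau(i)$, and define an ADG by

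$$N_d(i)=\{j\in B_{\tau(i)}:j<i\}. \tag{8}$$

Its in-degree is at most the largest bag size minus one.

**Lemma D.1.** *Let the forest have height $h$. Let $F_1$ be the set of CG edges whose ends occur in different trees, and let $F_2$ be the set of all other CG edges that lie in no bag. Then the ADG (8) satisfies*

$$\Lambda(G_d,w)\le w(F_1)+2h\,w(F_2).$$

*Proof.* Let $\pi$ be locally optimal for a $w$-bounded $q$, and let $a^*$ maximize $q$. Draw an action from $\pi_i(\cdot|x)$ independently for each entry $(i,x)$. This gives a random deterministic policy $\sigma$. The joint action $a^U:=\sigma[a^*_U]$ has the law of $\pi[a^*_U]$.

Let $Z_t$ be the intersection of $B_t$ with the bag of its parent, with $Z_t=\emptyset$ at a root. For a function $g$ on $\mathcal A$, put

$$\Gamma g=\sum_t\big(g(a^{B_t})-g(a^{Z_t})\big),\qquad\operatorname{err}(g)=g(a^*)-g(a^\emptyset)-\Gamma g.$$

Local optimality gives $\mathbb E\,q(a^{N_d[i]})\le\mathbb E\,q(a^{N_d(i)})$ for each $i$. If $i_1<\dots<i_m$ are the agents with top node $t$, then $N_d(i_l)=Z_t\cup\{i_1,\dots,i_{l-1}\}$ and $N_d[i_m]=B_t$. Summing over all agents therefore gives $\mathbb E\,\Gamma q\le0$, and so

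$$\operatorname{gap}(q,\pi)\le\mathbb E\operatorname{err}(q).$$

Since $\operatorname{err}$ is linear, it suffices to bound it on each term of $q$ for a fixed $\sigma$.

Let $J_u$ be the path from a root to $\tau(u)$. We need two facts.

1. *If $t\notin J_u$, then $a_u^{B_t}=a_u^{Z_t}$.* The two clampings differ only at agents with top node $t$. However, $u$ and all its ancestors in $G_d$ have their top nodes in $J_u$.
2. *If $t\in J_u$ has parent $p$, then $a_u^{Z_t}=a_u^{B_p}$.* Let $U$ be the set of agents whose top node lies in the subtree rooted at $t$. Then $u\in U$ and $U\cap B_p=\emptyset$. All ADG parents of agents of $U$ lie in $U\cup Z_t$, and both clampings fix $Z_t$ to $a^*_{Z_t}$. Hence the two outcomes agree on $U$.

If $g$ depends only on $a_u$, these facts show that $\Gamma g$ telescopes along $J_u$ to $g(a^*)-g(a^\emptyset)$. Thus $\operatorname{err}(g)=0$.

Now let $g=q_{uv}$. If $J_u\cap J_v$ has a deepest node $c$, put $(x,y)=(a_u^{B_c},a_v^{B_c})$. If the intersection is empty, put $(x,y)=(a_u^\emptyset,a_v^\emptyset)$. By the two facts, the contributions to $\Gamma g$ are as follows.

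- Nodes outside $J_u\cup J_v$ contribute $0$.
- The nodes of $J_u\cap J_v$ together contribute $g(x,y)-g(a^\emptyset)$.
- A node $t\in J_u\setminus J_v$ contributes $g(a_u^{B_t},y_t)-g(a_u^{Z_t},y_t)$, where $y_t=a_v^{B_t}$.
- A node $t\in J_v\setminus J_u$ contributes $g(x_t,a_v^{B_t})-g(x_t,a_v^{Z_t})$, where $x_t=a_u^{B_t}$.

If every $y_t$ is replaced by $a_v^*$ and every $x_t$ by $x$, the total telescopes to

$$\big[g(x,y)-g(a^\emptyset)\big]+\big[g(a_u^*,a_v^*)-g(x,a_v^*)\big]+\big[g(x,a_v^*)-g(x,y)\big]=g(a^*)-g(a^\emptyset).$$

There are at most $2h$ replacements, and each changes the total by at most $w_{uv}$. Hence $\operatorname{err}(g)\le2h\,w_{uv}$, which handles $F_2$.

Suppose $u$ and $v$ share a bag. Their top nodes are then comparable, so we may assume $J_v\subseteq J_u$. Every node of $J_u\setminus J_v$ lies between $\tau(v)$ and the shared bag, and so its bag contains $v$. Thus $y_t=a_v^*$ already, and $\operatorname{err}(g)=0$.

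Finally, suppose $uv\in F_1$. Clamping agents of one tree does not affect another tree, so $y_t=y$ and $x_t=x$ throughout. Therefore

$$\operatorname{err}(g)=g(a_u^*,a_v^*)-g(a_u^*,y)-g(x,a_v^*)+g(x,y)\le w_{uv}.\qquad∎$$

**Lemma D.2.** *If $H_1,\dots,H_p$ are edge-disjoint subgraphs of $G_c$, then $\sum_j\Lambda(G_d,w|_{H_j})\le\Lambda(G_d,w)$.*

*Proof.* For each $j$, take a $w|_{H_j}$-bounded function $q^j$ on action sets $\mathcal A_i^j$, and a policy $\pi^j$ that is locally optimal for it. Give agent $i$ the action set $\prod_j\mathcal A_i^j$. The function $q(a)=\sum_jq^j(a^j)$ is $w$-bounded.

Run $\pi^j$ on coordinate $j$, independently for different $j$. Under any clamping, the expectation of $q$ is the sum of the corresponding expectations of the $q^j$. So the product policy is locally optimal, and its gap is the sum of the gaps. ∎

**Lemma D.3.** *Let $G_d$ have in-degree at most $k$. Let $H$ be a subgraph of $G_c$ with vertex set $W$, let $\mu$ be a probability measure on $W$, and let $\lambda>0$. At least one of the following holds.*

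*(A) There are a vertex set $S$ and an edge set $F$ of $H$, with $|S|\le k+2$ and $w(F)<2\lambda$, such that every component of $H-S-F$ has measure at most $2/3$.*

*(B) Some $w|_H$-bounded function has a deterministic locally optimal policy with gap greater than $\lambda/3$. Here the agents of $W$ have two actions and all others have one.*

*Proof.* Suppose both fail. For disjoint sets $U,U'\subseteq W$, let $w(U,U')$ be the weight of the edges of $H$ between them. Put $L_t=W\cap\{1,\dots,t\}$ and $R_t=W\setminus L_t$.

For $t=0,\dots,n$, we construct sets $X_t\subseteq L_t$ and $Y_t\subseteq R_t$ with

$$|X_t|\le k+1,\qquad\mu(Y_t)>\tfrac13,\qquad w\big(Y_t,\,W\setminus(X_t\cup Y_t)\big)<\lambda. \tag{9}$$

Since $R_n$ is empty, this is a contradiction.

**Base case.** Take $X_0=\emptyset$ and $Y_0=W$.

**Induction step.** Suppose (9) holds at $t-1$. Start with $B=Y_{t-1}\setminus\{t\}\subseteq R_t$. While some $Z\subseteq B$ satisfies

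$$\mu(Z)\le\mu(B)/2\qquad\text{and}\qquad w(Z,B\setminus Z)<\lambda\mu(Z), \tag{10}$$

cut the edges between $Z$ and $B\setminus Z$, and replace $B$ by $B\setminus Z$. Each such $Z$ is nonempty, so the process stops. The removed sets are disjoint, so the cut edges weigh at most $\lambda$ in total. From now on, $B$ denotes the final set.

Let $F$ consist of these edges together with those counted in (9) at time $t-1$. Let $S=X_{t-1}\cup(\{t\}\cap W)$. Then $w(F)<2\lambda$ and $|S|\le k+2$.

Each component of $H-S-F$ lies in $W\setminus Y_{t-1}$, in a removed set $Z$, or in $B$. Components of the first two kinds have measure at most $2/3$. Since (A) fails, $\mu(B)>2/3$.

For $a\in\{0,1\}^W$, define

$$q(a)=\frac12\sum_{v\in R_t}a_v\Big(\lambda\,\mu(\{v\}\cap B)-\sum_{u:\ uv\in H}w_{uv}(1-a_u)\Big).$$

For an edge $uv$ of $H$, the coefficient of $a_ua_v$ is $0$, $w_{uv}/2$ or $w_{uv}$. So $q$ is $w|_H$-bounded. For $X\subseteq L_t$ and $Y\subseteq R_t$,

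$$2q(X\cup Y)=\lambda\mu(Y\cap B)-w\big(Y,\,W\setminus(X\cup Y)\big).$$

In particular, $q(X)=0$ and $q(W)=\lambda\mu(B)/2>\lambda/3$.

Let $\mathcal X$ be the family of subsets of $L_t$ of size at most $k+1$. It contains $N_d[j]\cap L_t$ for every $j$. If $q(X\cup Y)\le0$ held for all $X\in\mathcal X$ and $Y\subseteq R_t$, then Lemma B.2 would give (B). Hence there are $X_t\in\mathcal X$ and $Y_t\subseteq R_t$ with

$$w\big(Y_t,\,W\setminus(X_t\cup Y_t)\big)<\lambda\mu(Y_t\cap B)\le\lambda.$$

Put $Z=Y_t\cap B$. The set $B\setminus Z$ is disjoint from $X_t\cup Y_t$, so $w(Z,B\setminus Z)<\lambda\mu(Z)$. No subset of $B$ satisfies (10), and therefore $\mu(Z)>\mu(B)/2>1/3$. This proves (9) at time $t$. ∎

**Proof of Theorem 4.5.**

**(i)** Take a tree decomposition of width at most $k$ for each group, and apply Lemma D.1 to the resulting forest. Here $F_1=F$ and $F_2=\emptyset$.

**(ii)** Fix an ADG of in-degree at most $k$. For each $j$ with $\operatorname{sep}_{k+2}(W_j)>0$, apply Lemma D.3 to $G_c[W_j]$ with the uniform measure and $\lambda=\operatorname{sep}_{k+2}(W_j)/2$. Alternative (A) is impossible, so (B) gives a gap greater than $\operatorname{sep}_{k+2}(W_j)/6$.

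Combine these games as in the proof of Lemma D.2. The product policy is deterministic. Since the sets $W_j$ are disjoint, each agent has at most two actions.

**(iii), second inequality.** Every $n$-vertex graph of treewidth at most $k$ has a rooted tree decomposition of width at most $3k+2$ and height $O(\log n)$ [20]. Apply this to $G_c-F$, where $F$ attains $\operatorname{del}_k$. Lemma D.1 then applies with $F_1=\emptyset$ and $F_2\subseteq F$.

**(iii), first inequality.** Let $G_d$ attain $\Lambda_k$. Write $\Lambda(H)=\Lambda(G_d,w|_H)$ and $m=k+2$. For $\lambda>3\Lambda(H)$, alternative (B) of Lemma D.3 is impossible. There are finitely many edge sets, so letting $\lambda$ decrease to $3\Lambda(H)$ gives a separator as in (A) with

$$|S|\le m,\qquad w(F)\le6\Lambda(H). \tag{11}$$

We now delete edges and build a tree decomposition recursively. A call receives disjoint sets $(U,Z)$ with $U\ne\emptyset$ and $|Z|\le6m$. Every remaining edge with an end in $U$ has its other end in $U\cup Z$. The first call is $(\mathcal N,\emptyset)$, and each call proceeds as follows.

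1. Let $H$ be the graph on $U\cup Z$ formed by the remaining edges with an end in $U$.
2. Apply (11) to the uniform measure on $U$, and also to the uniform measure on $Z$ if $Z\neq\emptyset$. Let $S$ and $F$ be the unions of the resulting sets. Then $|S|\le2m$ and $w(F)\le12\Lambda(H)$.
3. Delete $F$, and create a node with bag $Z\cup S$.
4. For each component $K$ of $H-S-F$ that meets $U$, attach the tree built by the call $\big(K\cap U,\ (K\cap Z)\cup S\big)$.

The new calls are valid. Indeed, $|K\cap Z|+|S|\le4m+2m$, and every remaining edge at $K\cap U$ stays within $K\cup S$.

By induction on $|U|$, each call builds a tree decomposition of the final graph induced on $U\cup Z$, with $Z$ contained in its root bag. A vertex of $U\setminus S$ goes to exactly one child, together with all its surviving edges. All other vertices and edges lie in the root bag. A vertex of $Z\cup S$ that is passed to a child belongs to that child's root bag, so the bags containing it are connected.

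All bags have size at most $8m$. The final graph therefore has treewidth at most $8k+15$.

Since $|K\cap U|\le\frac23|U|$, the recursion has at most $1+\log_{3/2}n$ levels. On any one level, the sets $U$ are disjoint and no remaining edge joins two of them, so the graphs $H$ are edge-disjoint. By Lemma D.2, each level deletes weight at most $12\Lambda_k$. Thus

$$\operatorname{del}_{8k+15}\le12\,(1+\log_{3/2}n)\,\Lambda_k.\qquad∎$$

## E Proof of the Rates

Suppose the weights are $1$ and the maximum degree is at most $\Delta$. For $|W|\ge2$, let $b(W)$ be the least number of edges of $G_c[W]$ leaving a subset that contains between one third and two thirds of $W$. Then

$$\operatorname{sep}_{k+2}(W)\ge b(W)-\Delta(k+2). \tag{12}$$

To see this, take sets $S$ and $F$ that attain the left side, and delete $F$ and all edges at $S$. Every resulting component has size at most $\frac23|W|$. Some union of components then has size between $\frac13|W|$ and $\frac23|W|$: take one component of size at least $\frac13|W|$ if there is one, and otherwise add components until that size is reached. At most $|F|+\Delta(k+2)$ edges of $G_c[W]$ leave this union.

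**Proof of Corollary 4.6.**

**(a)** We use the following theorem [21]. For each excluded minor there is a constant $c$ such that, for every $p\ge1$, the vertices can be split into $p+1$ classes, any $p$ of which induce a graph of treewidth at most $cp$.

If $k\ge c$, take $p=\lfloor k/c\rfloor$. The edges leaving some class weigh at most $2w(\mathcal E_c)/(p+1)\le2c\,w(\mathcal E_c)/k$. Apply Theorem 4.5(i) to this class and its complement. If $k<c$, singleton groups give $\Lambda_k\le w(\mathcal E_c)\le c\,w(\mathcal E_c)/k$.

**(b)** For the upper bound, cut the grid into boxes with sides at most $\ell=\lfloor k^{1/(D-1)}\rfloor$. This cuts at most $Dn/\ell$ edges. In the lexicographic order of a box, neighbors are at most $\ell^{D-1}\le k$ positions apart. Each box therefore has treewidth at most $k$, and Theorem 4.5(i) applies.

For the lower bound, let $\ell$ be the least positive integer with $\ell^{D-1}\ge9D(k+2)$. Then $2\le\ell\le m$, and the grid contains at least $(m/(2\ell))^D$ disjoint cubes $W$ of side $\ell$.

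Within one cube, join each ordered pair of vertices by the path that corrects the coordinates one after another. An edge between positions $j$ and $j+1$ of some coordinate lies on $2j(\ell-j)\ell^{D-1}\le\ell^{D+1}/2$ of these paths. A subset as in the definition of $b(W)$ separates at least $\frac49\ell^{2D}$ ordered pairs. Hence $b(W)\ge\frac89\ell^{D-1}$.

By (12) with $\Delta=2D$, we get $\operatorname{sep}_{k+2}(W)\ge\frac23\ell^{D-1}$. Theorem 4.5(ii) now gives

$$\Lambda_k\ge\frac{n}{9\cdot2^D\,\ell}=\Omega\big(n\,k^{-1/(D-1)}\big).$$

**(c)** Expansion gives $b(\mathcal N)\ge hn/3$. By (12), $\operatorname{sep}_{k+2}(\mathcal N)\ge hn/6$, and Theorem 4.5(ii) gives the lower bound. The upper bound is Theorem 4.5(i) with singleton groups.

**(d)** Suppose the loss bound holds, and take $k=\lceil n^\alpha\rceil$. By Theorem 4.5(ii), $\operatorname{sep}_{k+2}(\mathcal N)\le6\Lambda_k=O(n^\alpha)$. The at most $k+2$ deleted vertices, together with one end of each deleted edge, form the required set.

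Conversely, suppose every member with $m$ vertices has such a set of size at most $cm^\alpha$. Adding a separator to all bags of decompositions of the remaining components, recursively, shows that its treewidth is at most

$$c\sum_{j\ge0}\big((2/3)^jm\big)^\alpha=c'm^\alpha.$$

Put $K=(k/c')^{1/\alpha}$, and repeatedly remove a separator from each component with more than $K$ vertices. When a component of size $m$ is split, charge $cm^{\alpha-1}$ to each of its vertices. The sizes at which a given vertex is charged all exceed $K$, and each is at most $2/3$ of the previous one. Its total charge is therefore $O(K^{\alpha-1})$, so $O(nK^{\alpha-1})$ vertices are removed in all.

Take the final components and the individual removed vertices as groups. Each group has treewidth at most $k$. Since degrees are bounded, $O(nK^{\alpha-1})=O(nk^{1-1/\alpha})$ edges join different groups. Theorem 4.5(i) completes the proof. ∎
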